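# Exact minimax risk in partial linear models with mixed smoothness, down to zero noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a partial linear model with Gaussian errors and deterministic linear regressors. The nuisance function is periodic, lies in a Sobolev ball of dominating mixed smoothness, and is observed at independent uniform points of $[0,1]^d$, $d\ge2$. We find the asymptotic minimax risks of both components, with their constants, uniformly over bounded noise levels $\sigma\ge0$. They are given by Pinsker's formula with the noise variance increased by the risk itself. For fixed $\sigma>0$ this is a second order term of the type found by Golubev and Härdle. For $\sigma=0$ it gives exact constants for recovery and for Monte Carlo integration from independent uniform nodes. If the smoothness is at least $1/4$, the bounds are attained without knowledge of the smoothness, the radius or the noise level.

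## 1 Introduction

Suppose that we observe

$$Y_i=\theta^TZ_i+m(X_i)+\sigma\xi_i,\qquad i=1,\dots,n, \tag{1}$$

where $\theta\in\mathbf R^p$ and the function $m$ are unknown. The errors $\xi_i$ are i.i.d. $\mathcal N(0,1)$. The points $X_i$ are independent of the errors and i.i.d. uniform on the torus $[0,1)^d$. The vectors $Z_i$ are deterministic, and we require only that $V=n^{-1}\sum Z_iZ_i^T$ be nonsingular.

Write $m_k$ for the Fourier coefficients of $m$ in the basis $\psi_k(x)=\exp(2\pi\mathrm i\,k^Tx)$, and put $\langle k\rangle=\prod_{j=1}^d(1+|k_j|)$. We assume that $m$ is real and belongs to the ball of mixed smoothness $\beta>0$,

$$W=\Big\{m:\ m_0=0,\quad \sum_k\langle k\rangle^{2\beta}|m_k|^2\le L\Big\}.$$

Golubev and Härdle (1997) studied this model for a univariate Sobolev ball and fixed $\sigma>0$. They showed that the minimax risk for $\theta$ is $n^{-1}V^{-1}\{\sigma^2+(1+o(1))P(\sigma^2/n)\}$. Here $P(v)$ is the risk of Pinsker (1980) for recovering $m$ from coefficients observed with variance $v$. Dalalyan, Golubev and Tsybakov (2006) found a similar expansion in a shift model. In both papers the second term is a small correction to the first.

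The Golubev–Härdle formula says that the unrecovered part of $m$ acts on $\theta$ as additional noise. But every $m_k$ is also a regression coefficient, and should be affected by the same noise. This suggests that $P(\sigma^2/n)$ is only a first approximation to the positive root $r_n$ of

$$r_n=P\Big(\frac{\sigma^2+r_n}{n}\Big). \tag{2}$$

This equation still makes sense when the nuisance term is the leading one, and even when there is no noise.

Our goal is to prove that for $d\ge2$ equation (2) gives the exact answer. Uniformly in the regressors $Z_i$, in $a\in\mathbf R^p$ and in bounded $\sigma\ge0$,

$$\inf_{\hat\theta}\sup_{\theta,\ m\in W}\mathbf E\{a^T(\hat\theta-\theta)\}^2=\frac{a^TV^{-1}a}{n}\big\{\sigma^2+(1+o(1))r_n\big\}, \tag{3}$$

$$\inf_{\hat m}\sup_{\theta,\ m\in W}\mathbf E\|\hat m-m\|^2=(1+o(1))r_n. \tag{4}$$

The infima are over all estimators, and $\|\cdot\|$ is the $L_2$ norm.

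If $Z_i=1$, then $\theta$ is the integral of the regression function. For $\sigma=0$ we therefore solve two problems of numerical analysis. Let $\mathcal F$ be the ball $\sum_k\langle k\rangle^{2\beta}|f_k|^2\le L$, and suppose that $f\in\mathcal F$ is evaluated exactly at $n$ independent uniform nodes. Then

$$\inf_{\hat f}\sup_{\mathcal F}\mathbf E\|\hat f-f\|^2\ \sim\ n\inf_{\hat\theta}\sup_{\mathcal F}\mathbf E\Big(\hat\theta-\int f\Big)^2\ \sim\ (2\beta+1)\Big(\frac{\beta}{\beta+1}\Big)^{2\beta}d_n^2, \tag{5}$$

where

$$d_n=\sqrt L\,\Big\{\frac{2^d\log^{d-1}n}{(d-1)!\,n}\Big\}^{\beta}.$$

The number $d_n$ is asymptotically the Kolmogorov width of $\mathcal F$, see Kühn, Sickel and Ullrich (2015).

Krieg (2019) obtained upper bounds of the orders in (5), and the optimality of the order for recovery. Krieg, Novak and Sonnleitner (2022) determined the orders attainable with independent nodes on isotropic classes, and remarked that asymptotic constants are rarely known. We know of no earlier exact constant for either problem in (5), nor of a lower bound of the right order for the integration problem. By Ullrich (2017), specially chosen random nodes give, for integer $\beta$, a mean square integration error $O(n^{-2\beta-1})$. Thus (5) shows that no processing of independent uniform nodes can attain that rate.

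For varying noise levels, DeVore et al. (2025) found minimax rates on Besov classes. Pathak, Wainwright and Xiao (2024) characterized the risk over ellipsoids under random design up to a constant factor.

Fixed point equations like (2) are familiar in high-dimensional regression, see Donoho, Maleki and Montanari (2011), Dicker (2016) and Cheng and Montanari (2024). There they rest on Gaussian features or on concentration assumptions for the features. Sollich and Halees (2002) used such an equation to approximate learning curves. Nordio, Chiasserini and Viterbo (2008) obtained the corresponding spectral law for trigonometric features when $d\to\infty$. In the present paper $d$ is fixed. The equation is exact because a hyperbolic cross is almost disjoint from most of its translates. For $d=1$ formula (3) is false, see Remark 2.

Section 2 contains the lower bound, Section 3 the upper bound, and Section 4 an adaptive estimator. The proofs are in Section 5.

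## 2 A lower bound

From now on $d\ge2$, $p$ and a number $B>1$ are fixed, $\beta,L\in[1/B,B]$ and $0\le\sigma\le B$. Constants $c,C$ may depend on $d,p,B$. All remainders are uniform in $\sigma$ and in the $Z_i$.

Pinsker's risk is

$$P(v)=\min_{M>0}\Big\{LM^{-2\beta}+v\sum_{k}h_k^2\Big\},\qquad h_0=0,\quad h_k=\big[1-(\langle k\rangle/M)^\beta\big]_+\quad(k\ne0).$$

The expression in braces is convex in $M^{-\beta}$. At its minimum $v\sum h_k(1-h_k)=LM^{-2\beta}$, so $P(v)=v\sum h_k$. As $v$ increases from $0$ to $\infty$, this sum of the $h_k$ decreases continuously from $\infty$ to $0$. Hence (2) has exactly one positive root.

Put $\tau^2=\sigma^2+r_n$. Let $M^\circ$ and $h^\circ$ be the minimizing bandwidth and filter for $v=\tau^2/n$. Then

$$\sum h_k^\circ=\frac{nr_n}{\tau^2}\le n,\qquad r_n=L(M^\circ)^{-2\beta}+\frac{\tau^2}{n}\sum (h_k^\circ)^2. \tag{6}$$

The hyperbolic cross $\Gamma_M=\{k:\langle k\rangle\le M\}$ has cardinality

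$$N(M)\sim \frac{2^d}{(d-1)!}\,M\log^{d-1}M .$$

This is the classical divisor asymptotics; see also Kühn, Sickel and Ullrich (2015). Since $r_n\le L$, (6) implies $(M^\circ)^{2\beta}N(M^\circ)\ge cn$. Also $N(xM)/N(M)\to x$ uniformly on $[0,1]$. Summation by parts therefore gives

$$\sum h_k^\circ\sim\frac{\beta N(M^\circ)}{\beta+1},\qquad \sum (h_k^\circ)^2\sim\frac{2\beta}{2\beta+1}\sum h_k^\circ,\qquad r_n\sim(2\beta+1)L(M^\circ)^{-2\beta}. \tag{7}$$

In particular, with $M_n=n/\log^{d-1}n$ and some $c_0>0$, we have for large $n$

$$r_n\ge cM_n^{-2\beta},\qquad nr_n/\tau^2\ge n^{c_0}. \tag{8}$$

**Theorem 1** *Fix $\beta$, $L$ and $\varrho>0$. Then, uniformly in $a\in\mathbf R^p$,*

$$\inf_{\hat\theta}\ \sup_{m\in W}\ \sup_{\theta^TV\theta\le\varrho}\mathbf E\{a^T(\hat\theta-\theta)\}^2\ge\frac{a^TV^{-1}a}{n}\big\{\sigma^2+(1-o(1))r_n\big\}.$$

*Moreover, even if $\theta$ is known,*

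$$\inf_{\hat m}\sup_{m\in W}\mathbf E\|\hat m-m\|^2\ge(1-o(1))r_n.$$

For fixed $\sigma>0$ we have $r_n\sim P(\sigma^2/n)$. For $\sigma=0$ the first equation in (6) becomes $\sum h_k^\circ=n$, so the filter uses all $n$ degrees of freedom. By (7), the corresponding root $r_n^0$ is equivalent to the right-hand side of (5). Between these cases, when $\sigma^2/r_n$ is bounded, (6) and (7) give

$$r_n\sim r_n^0\,(1+\sigma^2/r_n)^{2\beta}. \tag{9}$$

## 3 An upper bound

A *filter* is a finitely supported sequence with $0\le h_k=h_{-k}\le1$ and $h_0=0$. Its kernel is $H=\sum h_k\psi_k$. Given an index set $I$, responses $y_i$ and a starting function $f$, define $\hat m_I^0=f$ and

$$\hat m_I^{t+1}=\frac1{|I|}\sum_{i\in I}\Big[H*\hat m^t_{I\setminus i}+H(\cdot-X_i)\big\{y_i-\hat m^t_{I\setminus i}(X_i)\big\}\Big]. \tag{10}$$

This is a leave-one-out form of the message passing iteration used by Donoho, Maleki and Montanari (2011). Its error is a sum of degenerate $U$-statistics of the kind appearing in Robins et al. (2008).

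Fix a small $\varepsilon>0$ and introduce the shells

$$\Delta_j=\{k:(1+\varepsilon)^j<\langle k\rangle\le(1+\varepsilon)^{j+1}\},\qquad j\ge0.$$

Let $\mathcal H_\varepsilon$ consist of the filters which are constant on each shell and satisfy, for some $M\ge\log n$,

$$h_k=1\ \ (1<\langle k\rangle\le\varepsilon M),\qquad h_k=0\ \ (\langle k\rangle>M),\qquad \rho[h]:=\frac1n\sum h_k^2\le1-\varepsilon .$$

For such filters $N(M)\le C_\varepsilon n\rho[h]$. They are all supported by $\Gamma_{\bar M}$, where $\bar M$ is the least power of $1+\varepsilon$ with $N(\varepsilon\bar M)>n+1$. Note that $\bar M\asymp M_n$.

**The pilot.** The starting function comes from a multilevel scheme in the manner of Krieg (2019), modified to eliminate $\theta$. Cut a subsample into $s$ blocks of $p+1$ observations. In block $\alpha$ choose a unit vector $(c_i)$ with $\sum c_iZ_i=0$, and put

$$\bar y_\alpha=\sum c_iY_i,\qquad \ell_\alpha(\varphi)=\sum c_i\varphi(X_i).$$

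Let $\bar\jmath=\lceil\log_2\bar M\rceil$ and $f^{\bar\jmath}=0$. For $j=\bar\jmath-1,\dots,0$, take $s_j=\lfloor s/\{2(j+1)^2\}\rfloor$ unused blocks and set

$$f^j_k=f_k^{j+1}+\frac1{s_j}\sum_\alpha\ell_\alpha(\psi_{-k})\{\bar y_\alpha-\ell_\alpha(f^{j+1})\},\qquad 1<\langle k\rangle\le2^{-j}\bar M. \tag{11}$$

The other coefficients of $f^j$ are zero. The pilot is $f^0$.

**The estimator.** Take the $2\lfloor\varepsilon^2n\rfloor$ indices with the smallest values of $Z_i^TV^{-1}Z_i$ and divide them into equal sets $S_1,S_2$. Let $I$ contain the remaining indices. For $q=1,2$:

1. Compute a pilot $f_{(q)}$ from one quarter of $S_q$. The other quarters are reserved for Section 4.
2. Let $\tilde\theta_q$ be the least squares coefficient of $Y_i-f_{(q)}(X_i)$ on $Z_i$, $i\in I$.
3. Let $\hat m_{q,I}$ be the result of $T$ steps of (10), started at $f_{(q)}$, with $y_i=Y_i-\tilde\theta_q^TZ_i$.

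Put $q(i)=2$ for $i\in S_1$ and $q(i)=1$ otherwise. Our estimators are

$$\hat\theta=\frac{V^{-1}}{n}\sum_{i=1}^nZ_i\big\{Y_i-\hat m_{q(i),I\setminus i}(X_i)\big\},\qquad \hat m=\hat m_{1,I}. \tag{12}$$

Their risks are governed by the functional

$$R[h]=\frac{\sum(1-h_k)^2|m_k|^2+\sigma^2\rho[h]}{1-\rho[h]}.$$

The numerator is the usual mean integrated squared error of the filter. The denominator accounts for the feedback of this error into the noise.

**Theorem 2** *For every sufficiently small $\varepsilon$ there is an integer $T$ such that, for all large $n$, uniformly in $\beta,L,\sigma,\theta$, $m\in W$ and $h\in\mathcal H_\varepsilon$,*

$$\mathbf E(\hat\theta-\theta)(\hat\theta-\theta)^T\le\frac{V^{-1}}n\big\{\sigma^2+(1+C\varepsilon)R[h]+C\varepsilon r_n\big\},$$

$$\mathbf E\|\hat m-m\|^2\le(1+C\varepsilon)R[h]+C\varepsilon r_n .$$

*The constant $C$ does not depend on $\varepsilon$.*

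To deduce (3) and (4), define a filter $h^\varepsilon$ as follows. On the shell with lower edge $x$ it equals $1$ if $x<2\varepsilon M^\circ$, and $[1-(x/M^\circ)^\beta]_+$ otherwise. Then $h^\varepsilon\ge h^\circ$, and $\rho[h^\varepsilon]\le(1+C\varepsilon)\rho[h^\circ]$ for large $n$. By (6) and (7), $\rho[h^\circ]$ stays away from $1$. Hence $h^\varepsilon\in\mathcal H_\varepsilon$, with $M=(1+\varepsilon)M^\circ$, and

$$\sup_{m\in W}R[h^\varepsilon]\le(1+C\varepsilon)\frac{L(M^\circ)^{-2\beta}+\sigma^2\rho[h^\circ]}{1-\rho[h^\circ]}=(1+C\varepsilon)r_n. \tag{13}$$

Letting $\varepsilon\to0$ sufficiently slowly and using Theorem 1, we obtain (3) and (4).

The upper bounds in (5) follow with $Z_i=1$ and $\hat f=\hat\theta+\hat m$. For the lower bounds, apply Theorem 1 with $L-\varrho$ in place of $L$ and let $\varrho\to0$.

*Remark 1.* The factor in front of $d_n^2$ in (5) equals $3/4$ for $\beta=1$ and $80/81$ for $\beta=2$. In these cases the maximal root mean square error from $n$ independent function values is eventually smaller than the worst case error of any deterministic method using $n$ linear functionals.

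*Remark 2.* The condition $d\ge2$ cannot be dropped. Let $d=\beta=1$, $\sigma=0$ and $Z_i=(-1)^i$. The closest pair of design points with opposite signs has mean square distance $O(n^{-4})$, and its position is uniform. Half the difference of its responses estimates $\theta$ with risk $O(n^{-4})$, whereas (3) would give the order $n^{-3}$.

*Remark 3.* The results concern independent uniform design points. We make no claim about the best constant when the points can be chosen. Our control of the remainders is at best logarithmic in $n$, and (12) is intended as a proof of attainability rather than as a numerical recipe.

## 4 An adaptive estimator

The pilot does not use $\beta$, $L$ or $\sigma$, so only the filter has to be chosen from the data. We combine the blockwise method of Efroimovich and Pinsker (1984) with a criterion of the form of generalized cross-validation, Craven and Wahba (1979).

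Let $\Pi_j$ be the projection onto the frequencies in $\Delta_j\subset\Gamma_{\bar M}$, and let $\Pi=\sum_j\Pi_j$. Put $E_j=\|\Pi_jm\|^2$ and $v=\sigma^2+\|m-\Pi m\|^2$. If $h_{(j)}$ is the value of $h$ on $\Delta_j$, then

$$\sigma^2+R[h]=\frac{v+\sum_j(1-h_{(j)})^2E_j}{1-\rho[h]}. \tag{14}$$

From two unused quarters of $S_q$ compute pilots $f'$ and $f''$. Define

$$\hat E_j=(\Pi_jf',\Pi_jf''),\qquad \hat v=\frac1s\sum_\alpha\{\bar y_\alpha-\ell_\alpha(f')\}\{\bar y_\alpha-\ell_\alpha(f'')\},$$

where the sum is over the $s$ blocks of the last quarter. Let $\hat h_q$ minimize over $\mathcal H_\varepsilon$ the right-hand side of (14), with $\hat v,\hat E_j$ in place of $v,E_j$. Use $\hat h_q$ to compute $\hat m_{q,\cdot}$, and denote the resulting estimators (12) by $\theta^*$ and $m^*$.

**Theorem 3** *There are sequences $\varepsilon_n$ and $T_n$, depending only on $d$ and $p$, with the following property. For every $\beta\ge1/4$ and $L>0$, uniformly in bounded $\sigma\ge0$, in the $Z_i$, in $\theta$ and in $m\in W$,*

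$$\mathbf E(\theta^*-\theta)(\theta^*-\theta)^T\le\frac{V^{-1}}n\big\{\sigma^2+(1+o(1))r_n\big\},\qquad \mathbf E\|m^*-m\|^2\le(1+o(1))r_n .$$

## 5 Proofs of the theorems

After a linear change of the parameter we may assume that $\sum Z_iZ_i^T$ is the identity matrix. For a unit vector $a$ we write $z_i=a^TZ_i$, so that $\sum z_i^2=1$. Identity matrices are denoted by $\mathbf I$.

### 5.1 Auxiliary results

**Lemma 1** *Let $l,l'$ be independent and uniform on $\Gamma_M$. There is a function $\kappa(M)\to0$ such that*

$$\mathbf P\{k+l\in\Gamma_M\}\le\kappa(M)\quad\text{if }\langle k\rangle>2^dM/\log M, \tag{15}$$

$$\mathbf P\{k+l+l'\in\Gamma_M\}\le\kappa(M)\quad\text{for all }k. \tag{16}$$

*Proof.* Call $l$ generic if none of the ratios $(1+|l_j|)/(1+|k_j|)$ lies in $[1/\log M,\log M]$. The number of points of $\Gamma_M$ with a given coordinate $l_j$ is at most $CM(1+|l_j|)^{-1}\log^{d-2}M$. Hence nongeneric points form a fraction $O(\log\log M/\log M)$ of $\Gamma_M$.

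If $l$ is generic and $k+l\in\Gamma_M$, then for large $M$

$$M\ge\langle k+l\rangle\ge2^{-d}\prod_j\max(1+|k_j|,1+|l_j|).$$

Under the condition in (15), this rules out any ratio larger than $\log M$. Therefore

$$\langle l\rangle\le\langle k\rangle\log^{-d}M\le2^dM\log^{-d}M,$$

which has probability $o(1)$. This proves (15).

For (16), condition on $l$. Either (15) applies with $k+l$ in place of $k$, or $k+l$ belongs to a set of $N(2^dM/\log M)=o(N(M))$ points. ∎

The next lemma is used for both the upper and the lower bound.

**Lemma 2** *Let $h$ be a filter supported by $\Gamma_M$, with $N=N(M)\le C_1n$. Let $|I|\ge n/2\ge2T$, and suppose that $\rho=\sum h_k^2/(|I|-T)<1$. Apply (10) with $y_i=m(X_i)+\sigma\xi_i$, where $m$ and $f$ are nonrandom functions in $L_2$ with zero mean. Put*

$$e_I=m-\hat m_I^T,\quad b=m-H*m,\quad g=m-f,\quad \eta=\kappa(M)\frac Nn\big(\sigma^2+\|b\|^2+\|g\|^2\big).$$

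*The following bounds hold with $C$ depending on $T$ and $C_1$.*

*(a) For finitely supported weights $w_k=w_{-k}\ge0$,*

$$\mathbf E\sum w_k|(e_I)_k|^2\le\sum w_k|b_k|^2+\frac{\sum w_kh_k^2}{|I|-T}\Big\{\frac{\sigma^2+\|b\|^2}{1-\rho}+\rho^{T-1}\|g\|^2\Big\}+C\eta\max_kw_kh_k^2 .$$

*(b) If $h_k=1$ for $1<\langle k\rangle\le2^dM/\log M$, then for any real numbers $z_i$, where $i$ need not belong to $I$,*

$$\mathbf E\Big\{\sum_iz_ie_{I\setminus i}(X_i)\Big\}^2\le\sum_iz_i^2\,\Big\{\frac{\|b\|^2+\sigma^2\rho}{1-\rho}+2\rho^T\|g\|^2+C\eta\Big\}.$$

*Proof.* Put $D_i\varphi=H(\cdot-X_i)\varphi(X_i)-H*\varphi$. The errors $e_I^t=m-\hat m_I^t$ satisfy

$$e_I^{t+1}=b-\frac1{|I|}\sum_{i\in I}\big\{D_ie^t_{I\setminus i}+\sigma\xi_iH(\cdot-X_i)\big\}.$$

Note that $H(\cdot-X_i)=D_i1$, since $h_0=0$. Iteration gives

$$e_I=\sum_{t=0}^{T-1}(-1)^t\operatorname{ave}D_{i_1}\cdots D_{i_t}b+(-1)^T\operatorname{ave}D_{i_1}\cdots D_{i_T}g+\sigma\sum_{t=1}^T(-1)^t\operatorname{ave}\xi_{i_t}D_{i_1}\cdots D_{i_t}1, \tag{17}$$

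where the averages are over ordered tuples of distinct elements of $I$.

Write $(D_1\cdots D_t\varphi)(X_0)=F_t[\varphi](X_0,\dots,X_t)$. We have

$$(D_i\varphi)_l=h_l\sum_{u\ne0}\varphi_{l+u}\psi_u(X_i).$$

Consequently the Fourier coefficient of $F_t[\varphi]$ at $(u_0,\dots,u_t)$ equals

$$\varphi_{u_0+\dots+u_t}\prod_{j=1}^th_{u_0+\dots+u_{j-1}}\prod_{j=0}^t\mathbf 1\{u_j\ne0\}. \tag{18}$$

For $t=0$ this holds for the zero mean functions to which we apply it. Thus $F_t[\varphi]$ integrates to zero in each variable, and $\|F_t[\varphi]\|^2\le(\sum h_k^2)^t\|\varphi\|^2$.

Substitute (17) into the sum in (b). Terms of different orders are orthogonal, and terms containing $\xi$ are orthogonal to those without it. A term of order $t$ without $\xi$ has the form

$$\sum_{\mathbf i}c(\mathbf i)F_t[\varphi](X_{i_0},\dots,X_{i_t}),\qquad \sum_{\mathbf i} c(\mathbf i)^2\le(|I|-T)^{-t}\sum z_i^2 ,$$

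where $\mathbf i$ runs over tuples of distinct indices. Only tuples with the same set of indices are correlated. By the Cauchy–Schwarz inequality the second moment is at most

$$\sum_{\mathbf i} c(\mathbf i)^2\sum_\pi\big|(F_t[\varphi],F_t[\varphi]\circ\pi)\big|, \tag{19}$$

where $\pi$ runs over the permutations of $\{0,\dots,t\}$. For the terms containing $\xi$, only permutations fixing $t$ occur. The identity permutations contribute at most $\sum z_i^2$ times

$$\frac{\|b\|^2+\sigma^2\rho}{1-\rho}+\rho^T\|g\|^2.$$

To treat the other permutations, use the variables $l_j=u_0+\dots+u_{j-1}$ and $k=u_0+\dots+u_t$. For a set $J\subset\{0,\dots,t\}$,

$$u(J):=\sum_{j\in J}u_j=k\,\mathbf 1\{t\in J\}+\sum_{j=1}^t\big(\mathbf 1\{j-1\in J\}-\mathbf 1\{j\in J\}\big)l_j .$$

Let $J$ be any of the sets $\{\pi(0),\dots,\pi(j-1)\}$, $1\le j\le t$. Parseval's identity and (18) give

$$\big|(F_t[\varphi],F_t[\varphi]\circ\pi)\big|\le N^t\sum_k|\varphi_k|^2\,\mathbf P\{u(J)\in\Gamma_M\},$$

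where $l_1,\dots,l_t$ are independent and uniform on $\Gamma_M$.

If $J$ is neither an initial nor a final segment of $\{0,\dots,t\}$, then at least two of the $l_j$ enter $u(J)$ with coefficients $\pm1$. The probability is then at most $\kappa(M)$ by (16). Such a set $J$ exists unless $\pi$ is the identity or the reversal $j\mapsto t-j$.

For the reversal take $J=\{t\}$, so that $u(J)=k-l_t$. If $\varphi=b$, then (15) applies, because $b_k=0$ for $\langle k\rangle\le2^dM/\log M$. If $\varphi=g$, we bound the inner product by $\|F_T[g]\|^2$, which gives the factor $2$ in (b). The reversal does not occur in the noise terms. Since $N^t/(|I|-T)^t\le CN/n$ for $1\le t\le T$, part (b) follows.

For (a), take a single new point $X_0$ and multiply (18) by $w_{u_0}^{1/2}$. Now only permutations fixing $0$ occur, so the reversal is absent. In the identity term one factor $\sum h_k^2$ becomes $\sum w_kh_k^2$. Every other term contains the factor $w_{u_0}h_{u_0}^2$, which we bound by its maximum before applying (16). ∎

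### 5.2 Proof of Theorem 1

We use Gaussian priors. Given the design, let $K$ be the covariance matrix of the variables $m(X_i)+\sigma\xi_i$. The information about a coefficient with regressor $z$ is $z^TK^{-1}z$.

The first lemma reduces all regressors to a trace. The Schur product theorem was used for lower bounds on deterministic quadrature, in a different way, by Hinrichs et al. (2021).

**Lemma 3** *Let $\mathcal K$ be a real continuous covariance kernel, $s>0$, and $K=(\mathcal K(X_i,X_j))+s^2\mathbf I$. Then*

$$\mathbf EK^{-1}\le\frac{\mathbf E\operatorname{tr}K^{-1}}{n-1}\,\mathbf I .$$

*Proof.* Condition on $X_3,\dots,X_n$. Let $Q(x,y)$ be the conditional covariance of the Gaussian field with kernel $\mathcal K$, given observations at these points with noise variance $s^2$. Put $D(x)=Q(x,x)+s^2$. Inverting the $2\times2$ Schur complement gives

$$(K^{-1})_{12}=-\frac{Q(X_1,X_2)}{D(X_1)D(X_2)-Q(X_1,X_2)^2}=-\sum_{j\ge0}\frac{Q(X_1,X_2)^{2j+1}}{\{D(X_1)D(X_2)\}^{j+1}} .$$

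The series converges uniformly. Each fraction in it is a positive semidefinite kernel by the Schur product theorem, and so has nonnegative mean.

By exchangeability, $\mathbf EK^{-1}$ has a common diagonal entry $x$ and a common off-diagonal entry $-y\le0$. Its positivity implies $(n-1)y\le x$. Its largest eigenvalue is therefore $x+y\le nx/(n-1)$. ∎

The trace can be bounded by means of the estimator (10). Thus an upper bound for one Bayes risk yields the lower bound for another.

**Lemma 4** *Fix $\varepsilon\in(0,1)$ and let $h=(1-\varepsilon)h^\circ$. For $s>0$ put*

$$v=\frac{s^2}{n-\sum h_k},\qquad \lambda_k=\frac{vh_k}{1-h_k}.$$

*Let $K_0$ be the matrix with entries $\sum_k\lambda_k\psi_k(X_i-X_j)$. Then*

$$s^2\,\mathbf E\operatorname{tr}(K_0+s^2\mathbf I)^{-1}\le n-(1-o(1))\sum h_k .$$

*Proof.* Let $m$ be the real centred stationary Gaussian field with $\mathbf E|m_k|^2=\lambda_k$, observed with noise variance $s^2$. Let $N_0$ be the number of positive $h_k$. In the real trigonometric basis, $K_0=s^2\Phi\Phi^T$ with an $n\times N_0$ matrix $\Phi$, and

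$$\operatorname{tr}(\mathbf I+\Phi\Phi^T)^{-1}=n-N_0+\operatorname{tr}(\mathbf I+\Phi^T\Phi)^{-1}. \tag{20}$$

The expectation of the last trace is the Bayes risk for the loss $\sum_{h_k>0}|\hat m_k-m_k|^2/\lambda_k$.

We bound this risk by Lemma 2(a), with $I=\{1,\dots,n\}$, $f=0$ and $w_k=1/\lambda_k$ on the support of $h$. Under the prior,

$$\mathbf E\sum w_k|b_k|^2=\sum_{h_k>0}(1-h_k)^2,\qquad s^2+\mathbf E\|b\|^2=v\Big(n-\sum h_k^2\Big),\qquad \mathbf E\|m\|^2\le\frac{vn}\varepsilon .$$

Also $w_kh_k^2=h_k(1-h_k)/v$, and $\rho\le1-\varepsilon$ for large $n$. By (7), $N(M^\circ)\le C_\varepsilon\sum h_k$. The Bayes risk is therefore at most

$$\sum_{h_k>0}\big\{(1-h_k)^2+h_k(1-h_k)\big\}+\Big\{\frac{(1-\varepsilon)^{T-1}}{\varepsilon}+o(1)\Big\}\sum h_k .$$

The first sum equals $N_0-\sum h_k$. Since $T$ is arbitrary, (20) proves the lemma. ∎

When $\sigma=0$, rare configurations of design points might produce very small eigenvalues of $K$ and reveal $\theta$, as in Remark 2. The next two lemmas allow us to replace the missing noise by high frequency components of $m$.

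Define the dyadic layers

$$\Lambda_J=\Big\{k:\ \sum_{i=1}^d\lfloor\log_2(1+|k_i|)\rfloor=J\Big\},\qquad |\Lambda_J|\asymp2^JJ^{d-1}.$$

For $J=\lceil\log_2M_n\rceil+j$, let $G_j$ be the matrix with entries $\mathcal K_J(X_i-X_{i'})$, where $\mathcal K_J=|\Lambda_J|^{-1}\sum_{k\in\Lambda_J}\psi_k$. Let $n_j$ be the number of eigenvalues of $G_j$ smaller than $1/2$.

**Lemma 5** *For any $A,A'>0$ there is a constant $C$ such that $\mathbf En_j\le Cn2^{-Aj}$ for $0\le j\le A'\log\log n$.*

*Proof.* We first show that, for every integer $t\ge1$,

$$\int|\mathcal K_J|^t\le C_tJ^{2d-t}/|\Lambda_J| . \tag{21}$$

The univariate sum of exponentials over $2^a\le1+|l|<2^{a+1}$ is bounded by $2^{a+1}$ and has $L_1$ norm at most $C(a+1)$. The function $|\Lambda_J|\mathcal K_J$ is a sum of tensor products of such sums, indexed by the nonnegative integer vectors with coordinate sum $J$.

Consider $t$ of these vectors, and let their coordinatewise maximum have sum $J+u$. In each coordinate use the $L_1$ bound for a factor with the largest index, and the uniform bound for the others. The integral of the absolute value of the product is then at most $C_tJ^d2^{(t-1)J-u}$.

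There are at most $(J+u+1)^{d-1}(u+1)^{t(d-1)}$ such $t$-tuples. Summing over $u$ gives

$$|\Lambda_J|^t\int|\mathcal K_J|^t\le C_tJ^{2d-1}2^{(t-1)J}.$$

Since $d\ge2$, this implies (21).

For even $q$ we have $n_j\le2^q\operatorname{tr}(G_j-\mathbf I)^q$. Expand the trace and group the terms by the pattern of equal indices. Each pattern is a connected multigraph without loops, with $q$ edges and some number $\nu\ge2$ of vertices. Its expected contribution is at most $n^\nu\mathcal J$, where $\mathcal J$ is the integral of the product of the kernels $\mathcal K_J$ over the edges. In our range of $j$ we have $|\Lambda_J|\asymp2^jn$ and $J\asymp\log n$.

Expand each kernel in its Fourier series. In a nonzero term of $\mathcal J$, the frequencies on a spanning tree are determined by the other frequencies. Hence $0\le\mathcal J\le|\Lambda_J|^{1-\nu}$. This gives the required bound if $\nu\ge A+1$.

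If $\nu<A+1$, some pair of vertices is joined by at least $t=\lceil q/(A+1)^2\rceil$ edges. Choose a spanning tree containing this pair. Keep $t$ edges for the pair and one for every other edge of the tree, and bound the remaining factors by $1$. By (21),

$$\mathcal J\le\Big(\int|\mathcal K_J|\Big)^{\nu-2}\int|\mathcal K_J|^t\le Cn^{1-\nu}(\log n)^{2dA-t}.$$

For a sufficiently large fixed $q$ this is at most $Cn^{1-\nu}2^{-Aj}$ throughout the stated range. ∎

Let $\bar n=n\log n$. Take a smooth function $\phi$ supported by $[0,1]$, with $\int\phi=0$ and $\int\phi^2=1$. Let $\chi$ be the periodic function given for $|x|\le1/2$ by

$$\chi(x)=\int\phi(y)\phi(y+\bar nx)\,dy.$$

Its Fourier coefficients are $|\hat\phi(l/\bar n)|^2/\bar n$, where $\hat\phi$ is the Fourier transform of $\phi$. Let $G$ be the matrix of the kernel $\chi(x_1-y_1)+\chi(x_2-y_2)$ at the design points.

**Lemma 6** *With probability tending to one, $G\ge(\log n)^{-2}\mathbf I$.*

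*Proof.* Join two design points by a red edge if their first coordinates are within $1/\bar n$ on the circle. Join them by a blue edge if their second coordinates are.

In a simple cycle using both colours, the edges of each colour form a forest. The expected number of such cycles, including those of length two, is therefore at most $\sum_{t\ge2}(4n/\bar n)^t\to0$. The expected number of trees on $t=\lceil\log n\rceil$ points is at most $\binom nt t^{t-2}(4/\bar n)^{t-1}\to0$. We may thus assume that every simple cycle has one colour and that every component has at most $\log n$ points.

Form a bipartite graph whose vertices are the red components and the blue components, singletons included. Each design point is an edge joining its two components. The union of a red spanning forest and a blue spanning forest has no cycle. Counting its edges gives

$$n=\#\{\text{red components}\}+\#\{\text{blue components}\}-\#\{\text{components}\}.$$

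Hence the bipartite graph is a forest. Each of its trees has at most $\log n$ edges.

For $x\in\mathbf R^n$ we have $x^TGx=\sum_\gamma y_\gamma^2$. Here $\gamma$ runs over the vertices of this forest, and $y_\gamma$ is the norm of a combination of unit vectors with coefficients $x_i$, $i\in\gamma$.

Root each tree. By the triangle inequality and induction from the leaves, $|x_i|$ is at most the sum of $y_\gamma$ over the vertices below the edge $i$. The Cauchy–Schwarz inequality now gives $|x|^2\le(\log n)^2x^TGx$. ∎

*Proof of Theorem 1.* It suffices to consider sequences of problems along which either $\sigma^2\ge c_1r_n$ for some $c_1>0$, or $\sigma^2/r_n\to0$.

In each case we construct a centred stationary Gaussian prior whose spectral variances satisfy, for some fixed $L'<L$,

$$\lambda_0=0,\qquad\sum\langle k\rangle^{2\beta}\lambda_k\le L',\qquad\max_k\langle k\rangle^{2\beta}\lambda_k\le n^{-c}. \tag{22}$$

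By Bernstein's inequality for weighted chi-square variables, such a prior gives $W^c$ probability smaller than any power of $n$.

We start from Pinsker's variances $\lambda_k^\circ=n^{-1}\tau^2h_k^\circ/(1-h_k^\circ)$. By (6)–(8),

$$\sum\langle k\rangle^{2\beta}\lambda_k^\circ=L,\qquad \max_k\langle k\rangle^{2\beta}\lambda_k^\circ\le Cn^{-c_0}.$$

*Case 1: $\sigma^2\ge c_1r_n$.* Use the prior of Lemma 4 with $s=\sigma$. Since $n-\sum h_k^\circ=n\sigma^2/\tau^2$, we have $v\le\tau^2/n$ and $\lambda_k\le(1-\varepsilon)\lambda_k^\circ$. Thus (22) holds. Lemmas 3 and 4 give $\mathbf EK^{-1}\le\bar\tau^{-2}\mathbf I$, where

$$\bar\tau^2=\Big(1-\frac1n\Big)\frac{\sigma^2\tau^2}{\sigma^2+(\varepsilon+o(1))r_n}\ge\tau^2-\big\{(1+c_1^{-1})\varepsilon+o(1)\big\}r_n. \tag{23}$$

*Case 2: $\sigma^2/r_n\to0$.* Removing the noise cannot increase the minimax risk, and $\tau^2\sim r_n\sim r_n^0$ by (9). We may therefore assume that $\sigma=0$. Then $\sum h_k^\circ=n$ and $r_n\asymp M_n^{-2\beta}$.

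Fix a small $\delta>0$ and put

$$\omega_j=r_n2^{-(2\beta+1)j},\qquad \omega=\bar n^{-2\beta}/\log n,\qquad \omega'=\omega/\log^2n .$$

Let $j_1$ be the least integer with $\omega_{j_1+1}/2\le\omega'$. Then $j_1\asymp\log\log n$. We take $m$ to be a sum of independent stationary fields, with

$$K=K_0+\sum_{j=j_0}^{j_1}\omega_jG_j+\omega G .$$

Here $K_0$ comes from Lemma 4 with $s^2=\varepsilon(1-\delta)r_n$, so that $v=(1-\delta)r_n/n$. The constant $j_0$ is chosen below, and then $\varepsilon$ is fixed so small that $s^2\le\omega_{j_0}/2$.

The three parts contribute at most $(1-\delta)L$, $C2^{-j_0}$ and $C/\log n$ to the sum in (22). Each individual term from the last two parts is $O(1/n)$. Hence (22) holds if $j_0$ is large.

Let $K'$ be $K$ with $\omega G$ replaced by $\omega'\mathbf I$. By Lemma 6, $K\ge K'$ with probability tending to one. Arrange eigenvalues in increasing order. The min-max principle gives two facts:

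- The $(i+n_{j_0})$th eigenvalue of $K'$ is at least the $i$th eigenvalue of $K_0+s^2\mathbf I$.
- For $i\le n_{j_0}$, the $i$th eigenvalue of $K'$ is at least $\omega_{j+1}/2$, where $j$ is the largest index in $[j_0,j_1]$ with $i\le n_j$.

Consequently, by Lemma 4 and by Lemma 5 with $A=2\beta+2$,

$$\mathbf E\operatorname{tr}(K')^{-1}\le\mathbf E\operatorname{tr}(K_0+s^2\mathbf I)^{-1}+\sum_{j=j_0}^{j_1}\frac{2\,\mathbf En_j}{\omega_{j+1}}\le\frac n{r_n}\Big\{\frac{1+o(1)}{1-\delta}+C2^{-j_0}\Big\}.$$

The constant $C$ does not depend on $j_0$. For large $j_0$ and $n$, Lemma 3 therefore gives

$$\mathbf E(K')^{-1}\le\bar\tau^{-2}\mathbf I,\qquad\bar\tau^2=(1-2\delta)r_n. \tag{24}$$

*From the prior to the minimax risk.* In Case 1 put $K'=K$. In both cases let $\mathcal E=\{K\ge K'\}$. Take $\theta=\vartheta a$, where $\vartheta\sim\mathcal N(0,\gamma)$ is independent of $m$ and $\gamma=n^{1-c_0/2}$.

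On $\mathcal E$ the posterior variance of $\vartheta$ is $(z^TK^{-1}z+\gamma^{-1})^{-1}$. By the Cauchy–Schwarz inequality the Bayes risk is at least

$$\mathbf E\frac{\mathbf 1_{\mathcal E}}{z^T(K')^{-1}z+\gamma^{-1}}\ge\frac{\mathbf P(\mathcal E)^2}{\bar\tau^{-2}+\gamma^{-1}}\ge\bar\tau^2-o(r_n).$$

The last step uses (8), together with $\mathbf P(\mathcal E)=1$ in Case 1 and $\mathbf P(\mathcal E)\to1$ in Case 2.

The prior probability that $m\notin W$ or $\vartheta^2>\varrho n$ is smaller than any power of $n$. We may truncate an estimator of $\vartheta$ at $\pm\sqrt{\varrho n}$. The exceptional set then contributes $o(r_n)$ to its Bayes risk, again by the Cauchy–Schwarz inequality. Letting $\varepsilon\to0$ in (23) and $\delta\to0$ in (24) proves the first assertion.

For the second assertion, carry out the construction with $n+1$ points. Note that $r_{n+1}\sim r_n$ by (6) and (7). On $\mathcal E$, the posterior variance of $m(X_{n+1})$ given the first $n$ observations equals

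$$1/(K^{-1})_{n+1,n+1}-\sigma^2.$$

The expected posterior variance is the Bayes risk in $L_2$. The same argument shows that it is at least $\bar\tau^2-\sigma^2-o(r_n)$. We finish as before, after projecting the estimator onto the ball $\|m\|^2\le L$. ∎

### 5.3 Proof of Theorem 2

We begin with the properties of the pilot. Part (b) is needed only for Theorem 3.

**Lemma 7** *Let $m\in W$, and let $f$ be the pilot computed from a quarter of $S_q$.*

*(a) We have $\mathbf Ef=\Pi m$ and $\mathbf E\|f-m\|^2\le C_\varepsilon\tau^2$.*

*(b) If $\beta\ge1/4$, there is a nonrandom function $U=\sigma^2+U_0$, with $U_0\ge0$ and $\|U_0\|\le C_\varepsilon M_n^{1/2}r_n$, such that*

$$\mathbf E\{f(x)-m(x)\}^2+\mathbf E\|f-m\|^2\le C_\varepsilon U(x),\qquad \mathbf E(f-m,\varphi)^2\le\frac{C_\varepsilon}n\int\varphi^2U$$

*for almost all $x$ and all real $\varphi=\Pi\varphi$.*

*Proof.* For functions $\varphi,g$ with zero mean, $\mathbf E\ell_\alpha(\varphi)\ell_\alpha(g)=\int\varphi g$. Also $|\ell_\alpha(\varphi)|^2\le\sum|\varphi(X_i)|^2$, where the sum is over the block. With $\xi_\alpha=\sum c_i\xi_i$ it follows that

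$$\mathbf E|\ell_\alpha(\varphi)|^2\{\ell_\alpha(g)+\sigma\xi_\alpha\}^2\le C\int|\varphi|^2\big(g^2+\|g\|^2+\sigma^2\big). \tag{25}$$

Thus every coefficient in (11) is conditionally unbiased. The errors $g^j=m-f^j$ satisfy

$$\mathbf E\|g^j\|^2\le L\bar M^{-2\beta}2^{2\beta j}+\gamma_j\big(\sigma^2+\mathbf E\|g^{j+1}\|^2\big),$$

where

$$\gamma_j=CN(2^{-j}\bar M)/s_j\le C_\varepsilon(j+1)^22^{-j}.$$

For $j=\bar\jmath$ the first term alone is a valid bound. Products of consecutive $\gamma_j$ decrease faster than any geometric sequence. Iterating and using (8), we get

$$\mathbf E\|g^j\|^2\le C_\varepsilon(\sigma^2+M_n^{-2\beta})\le C_\varepsilon\tau^2,\qquad j=0,1. \tag{26}$$

This proves (a).

By linearity, $g^j=\bar g^j+\sigma\tilde g^j$. Here $\bar g^j$ is the error without noise, and $\tilde g^j$ is the error when $m=0$ and $\sigma=1$. The law of $\tilde g^j$ is invariant under shifts. Hence, for $j=0,1$,

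$$\mathbf E\tilde g^j(x)^2=\mathbf E\|\tilde g^j\|^2\le C_\varepsilon.$$

Put $U_0(x)=\sum_{j=0,1}\{\mathbf E\bar g^j(x)^2+\mathbf E\|\bar g^j\|^2\}$. The first inequality in (b) is now immediate. The second follows from (25), applied to the last step of (11).

It remains to bound $\|U_0\|$. Applying the Sobolev embedding $H^{1/4}\subset L_4$ on the circle in each coordinate, with Minkowski's inequality, gives

$$\|\varphi\|_4^2\le C\sum\langle k\rangle^{1/2}|\varphi_k|^2. \tag{27}$$

Outside $\Gamma_{\bar M}$ the coefficients of $\bar g^j$ are those of $m$. Since $\beta\ge1/4$, (26) with $\sigma=0$ and (8) yield

$$\|U_0\|\le2\sum_{j=0,1}\mathbf E\|\bar g^j\|_4^2\le C\bar M^{1/2}\sum_{j=0,1}\big(\mathbf E\|\bar g^j\|^2+L\bar M^{-2\beta}\big)\le C_\varepsilon M_n^{1/2}r_n .\qquad∎$$

*Proof of Theorem 2.* With Theorem 3 in view, we allow the filter used in $\hat m_{q,\cdot}$ to be a random element $\hat h_q$ of $\mathcal H_\varepsilon$, computed from the three reserved quarters of $S_q$. It is then independent of $f_{(q)}$. We prove the theorem with $R[h]$ replaced by

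$$\bar R=\max_q\mathbf ER[\hat h_q].$$

We shall repeatedly use the inequality

$$\tau^2\rho[h]\le R[h]+r_n. \tag{28}$$

Let $e_i$ be the error $m-\hat m_{q(i),I\setminus i}$ that would result if $\tilde\theta_{q(i)}$ were replaced by $\theta$. Since (10) is affine in the responses,

$$a^T(\hat\theta-\theta)=\sigma\sum z_i\xi_i+\sum z_ie_i(X_i)+\sum_{q=1,2}A_q^T(\tilde\theta_q-\theta). \tag{29}$$

By (17), the vector $A_q$ is a sum over $1\le t\le T$ of terms

$$\pm\sum_{i_0:\,q(i_0)=q}z_{i_0}\operatorname{ave}\,Z_{i_t}F_t[1](X_{i_0},\dots,X_{i_t}), \tag{30}$$

where the averages are over tuples from $I\setminus i_0$.

*The first two terms of (29).* They are uncorrelated, because $\int e_i=0$ and $X_i$ is independent of $(e_i,\xi_1,\dots,\xi_n)$.

Split the second term according to $q(i)$, and apply Lemma 2(b) to each part conditionally on the observations in $S_q$. For small $\varepsilon$ and large $n$, the number $\rho$ in that lemma satisfies

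$$\rho\le(1+4\varepsilon^2)\rho[h],\qquad 1-\rho\ge(1-4\varepsilon)(1-\rho[h])\ge\varepsilon/2 .$$

The first term in the bound of Lemma 2(b) therefore has expectation at most $(1+C\varepsilon)\bar R$.

By Lemma 7(a) and (28), the term $2\rho^T\|g\|^2$ has expectation at most $C_\varepsilon(1-\varepsilon/2)^{T-1}(\bar R+r_n)$. We choose $T$ so that this is at most $\varepsilon(\bar R+r_n)$. Since $N(M)/n\le C_\varepsilon\rho[h]$ and $M\ge\log n$, we also have $\mathbf E\eta=o(\bar R+r_n)$.

The choice of $S_1$ and $S_2$ ensures that $\sum_{i\notin I}|Z_i|^2\le2p\varepsilon^2$. In particular, the part with $q(i)=2$ has $\sum z_i^2\le2p\varepsilon^2$. Minkowski's inequality now gives

$$\mathbf E\Big\{\sigma\sum z_i\xi_i+\sum z_ie_i(X_i)\Big\}^2\le\sigma^2+(1+C\varepsilon)\bar R+C\varepsilon r_n. \tag{31}$$

*The last term of (29).* Constants may now depend on $\varepsilon$ and $T$. Condition on the observations in $S_q$, and write $g=m-f_{(q)}$ and $h=\hat h_q$.

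The squared coefficients in (30) sum to $O(n^{-t-1})$. Bounding every inner product in (19) by $\|F_t[1]\|^2$, we obtain $\mathbf E|A_q|^2\le C\rho[h]/n$. We also have the deterministic bound $|A_q|\le Cn^{T+1}$. Moreover $\sum_{i\in I}Z_iZ_i^T\ge\mathbf I/2$, so

$$|\tilde\theta_q-\theta|\le2\Big|\sum_{i\in I}Z_i\{g(X_i)+\sigma\xi_i\}\Big|.$$

By (18), $A_q$ does not change when all the points $X_i$, $i\notin S_q$, are shifted by the same vector. Averaging over this shift gives

$$\mathbf E|A_q|^2\Big|\sum_{i\in I}Z_ig(X_i)\Big|^2=\sum_{k\ne0}|g_k|^2\,\mathbf E|A_q|^2\Big|\sum_{i\in I}Z_i\psi_k(X_i)\Big|^2 .$$

By Hoeffding's inequality, the last sum over $I$ exceeds $\log n$ in norm with probability smaller than any power of $n$, uniformly in $k$. The errors $\xi_i$, $i\in I$, are independent of $A_q$. Removing the conditioning and using Lemma 7(a) and (28), we find

$$\mathbf E\{A_q^T(\tilde\theta_q-\theta)\}^2\le C\tau^2\,\mathbf E\rho[\hat h_q]\,\frac{\log^2n}n\le C(\bar R+r_n)\frac{\log^2n}{n}.$$

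By (8), $\tau^2n^{-1}\log^2n=o(r_n)$. Hence this term, together with its cross product with the expression in (31), contributes $o(\bar R+r_n)$. This proves the bound for $\hat\theta$.

For $\hat m$, write $\mathbf E\|\hat m-m\|^2=\mathbf E\{\hat m(X_0)-m(X_0)\}^2$ with a new uniform point $X_0$. Repeat the argument with the single weight $z_0=1$, with $q(0)=1$, and without the first term of (29). ∎

### 5.4 Proof of Theorem 3

First fix $B$ and $\varepsilon$, and let $\beta\ge1/4$.

**Lemma 8** *For fixed $\delta>0$ put*

$$\Omega=\big[|\hat v-v|-\delta\sigma^2\big]_++\sum_j\Big[|\hat E_j-E_j|-\delta E_j-\delta\sigma^2\frac{|\Delta_j|}n\Big]_+ .$$

*Then $\mathbf E\Omega=o(r_n)$, uniformly in $m\in W$.*

*Proof.* Constants may depend on $\varepsilon$ and $\delta$. We use an elementary bound: if $\mathbf E\zeta^2\le x+y$, then

$$\mathbf E[|\zeta|-t]_+\le x/t+\sqrt{2y}, \tag{32}$$

where $x/t=0$ if $x=0$. For $y\le x$ this follows from $[|\zeta|-t]_+\le\zeta^2/(4t)$. For $y>x$ it follows from the Cauchy–Schwarz inequality.

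Let $\zeta'=f'-\Pi m$ and $\zeta''=f''-\Pi m$. These functions are independent and centred. We may take one function $U$ in Lemma 7(b) for both pilots. We have

$$\hat E_j-E_j=(\Pi_jm,\zeta'+\zeta'')+(\Pi_j\zeta',\zeta'').$$

Put $x_j=(1+\varepsilon)^{j+1}$. By Lemma 7(b) and (27),

$$\mathbf E(\Pi_jm,\zeta'+\zeta'')^2\le\frac Cn\big(\sigma^2E_j+\|\Pi_jm\|_4^2\|U_0\|\big)\le\frac{CE_j}n\big\{\sigma^2+(x_jM_n)^{1/2}r_n\big\}. \tag{33}$$

Let $\mathcal D_j=\sum_{k\in\Delta_j}\psi_k$. Two applications of Lemma 7(b), followed by Young's inequality, give

$$\mathbf E(\Pi_j\zeta',\zeta'')^2\le\frac C{n^2}\iint\mathcal D_j(x-y)^2U(x)U(y)\,dx\,dy\le\frac{C|\Delta_j|}{n^2}\big(\sigma^4+M_nr_n^2\big). \tag{34}$$

Apply (32) to (33) with $t=\delta E_j$, and to (34) with $t=\delta\sigma^2|\Delta_j|/n$. The $j$th term of $\Omega$ then has expectation at most

$$\frac Cn\big\{\sigma^2+(x_jM_n)^{1/2}r_n+(|\Delta_j|M_n)^{1/2}r_n\big\}.$$

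There are $O(\log n)$ shells. The $x_j$ increase geometrically up to $\bar M\asymp M_n$, and $|\Delta_j|\le Cnx_j/M_n$. The sum over $j$ is therefore at most

$$C\sigma^2\frac{\log n}{n}+Cr_n\Big(\frac{M_n}{n}\Big)^{1/2}.$$

This is $o(r_n)$ by (8) and because $d\ge2$.

Given the pilots, $\hat v$ has mean $v+(\zeta',\zeta'')$. The argument for (34), with $\Pi$ in place of $\Pi_j$, gives $\mathbf E(\zeta',\zeta'')^2\le C\|U\|^2/n$.

Put $g'=m-f'$ and $g''=m-f''$. As in (25), the conditional variance of $\hat v$ is at most

$$\frac Cn\int\big(g'^2+\|g'\|^2+\sigma^2\big)\big(g''^2+\|g''\|^2+\sigma^2\big).$$

By independence and Lemma 7(b), its expectation is also at most $C\|U\|^2/n$. Thus

$$\mathbf E(\hat v-v)^2\le C(\sigma^4+M_nr_n^2)/n,$$

and (32) with $t=\delta\sigma^2$ completes the proof. ∎

*Proof of Theorem 3.* Write $\hat h=\hat h_q$, and let

$$D[h]=\hat v-v+\sum_j(1-h_{(j)})^2(\hat E_j-E_j)$$

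be the error in the numerator of (14). Comparing $\hat h$ with $h^\varepsilon$ gives

$$R[\hat h]-R[h^\varepsilon]\le\varepsilon^{-1}\big|D[\hat h]-D[h^\varepsilon]\big|+\varepsilon^{-2}\big|\rho[\hat h]-\rho[h^\varepsilon]\big|\,\big|D[h^\varepsilon]\big|. \tag{35}$$

Only shells on which one of the two filters is nonzero enter the first difference. Together they contain at most $C_\varepsilon n(\rho[\hat h]+\rho[h^\varepsilon])$ frequencies. Hence

$$\big|D[\hat h]-D[h^\varepsilon]\big|\le C_\varepsilon\delta\big(R[\hat h]+R[h^\varepsilon]\big)+\Omega .$$

Since $N(\bar M)\le C_\varepsilon n$, we also have

$$|D[h^\varepsilon]|\le C_\varepsilon\delta\sigma^2+\delta R[h^\varepsilon]+\Omega.$$

Insert these bounds into (35), and use $\rho[h]\le1$ and $\sigma^2\rho[h]\le R[h]$. We obtain

$$R[\hat h]-R[h^\varepsilon]\le C_\varepsilon\delta\big(R[\hat h]+R[h^\varepsilon]\big)+C_\varepsilon\Omega ,$$

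where $C_\varepsilon$ does not depend on $\delta$. Since $\delta$ is arbitrary, Lemma 8 and (13) yield

$$\max_q\mathbf ER[\hat h_q]\le(1+C\varepsilon+o(1))r_n .$$

By the version of Theorem 2 proved in Section 5.3, both bounds of Theorem 3 hold for large $n$ with $C\varepsilon$ in place of $o(1)$. They hold uniformly in $\beta,L\in[1/B,B]$ with $\beta\ge1/4$, and in $\sigma\le B$.

For each integer $B\ge4$, choose $\varepsilon(B)$, $T(B)$ and an increasing sequence of thresholds $n(B)$ so that this remainder is at most $1/B$ for $n\ge n(B)$. Use $\varepsilon_n=\varepsilon(B)$ and $T_n=T(B)$ when $n(B)\le n<n(B+1)$. These sequences depend only on $d$ and $p$, and the theorem follows. ∎
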